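# Holonomy Problem in Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-singular $\mathcal Y$-indexed transition matrix with $d$ hidden states has $d(d-1)$ directions that observed data cannot detect. Every step of the Baum–Welch algorithm is Fisher-orthogonal to these directions. We ask whether the algorithm can nevertheless travel along them. We prove that the orthogonal complement is bracket generating at every non-singular point, unless there are exactly two hidden and two observed states. In that case we determine all exceptional points. It follows that the algorithm has no conserved quantity. Outside the exceptional case, no orthogonal parametrization exists, and two non-singular matrices are equivalent if and only if the algorithm carries one exactly to the other along a closed cycle of sources. Moreover, any finite number of equivalent learners in general position can be steered independently by a common cycle.

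## 1 Introduction

A hidden Markov process with $d$ hidden and $m$ observed states can be described by a $\mathcal Y$-indexed transition matrix. This is a family $\vec W=(W_y)_{y\in\mathcal Y}$ in which $W_y(x|x')$ is the probability of moving from $x'$ to $x$ while emitting $y$. Different families may produce the same observed process, and Ito, Amari and Kobayashi [1] characterized when they do. Hayashi [2] solved the infinitesimal version of this problem by identifying the *indistinguishable subspace* of the tangent space. He also introduced exponential families of these matrices and constructed parametrizations transversal to that subspace.

Together, the two ingredients of [2] single out one complement of the indistinguishable subspace. An exponential family has a Fisher metric, so we may take the orthogonal complement, which we call *horizontal*. Is there a parametrization tangent to it?

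This question has an operational meaning, because every step of the Baum–Welch algorithm [3] is horizontal. Suppose that a source changes slowly and finally returns to its initial law, while a learner keeps refitting the model from the previous fit. The learner ends at a matrix equivalent to the initial one. Which equivalent matrices can occur? We call this the *holonomy problem*. To our knowledge, it has not been considered before.

Related models do not suggest a single answer. Orthogonal parametrizations are classically subject to an integrability condition [4, 5]. Bindoff [6] finds a flat connection in hierarchical models, whereas Dalla Riva [7] finds curvature in random dot product graphs. Euclidean gradient flows of linear networks conserve many quantities [8, 9]. Marcotte, Gribonval and Peyré [10, 11] count such conservation laws by Lie brackets, also for some non-Euclidean flows, and we adopt their viewpoint. For matrix product states and quantum Markov dynamics, the horizontal spaces of [12, 13] form principal connections, so their holonomy lies in a finite-dimensional gauge group.

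We show that the hidden Markov model has none of these restrictions. Unless $(d,m)=(2,2)$, every equivalent matrix with positive entries occurs, from every non-singular starting point. This includes the relabelings of the hidden states and the matrices in other connected components of the equivalence class. The proof uses an explicit horizontal flow that adds mass to the self-transitions. It leads to a regime where the hidden state rarely switches, and there the brackets can be computed for all $d$ and $m$.

Section 2 states the results and describes the plan of the proofs.

## 2 Summary of obtained results

### 2.1 Horizontal subspace

Let $\mathcal X=\{1,\dots,d\}$ and $\mathcal Y=\{0,\dots,m-1\}$ with $d,m\ge2$, and let $u$ be the all-ones vector. Let $\Theta$ be the set of $\vec W$ with strictly positive entries and $\sum_y u^TW_y=u^T$. We write $P$ for the stationary distribution of $\sum_yW_y$ and use the coordinates
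$$\eta_y(x,x'):=W_y(x|x')P_{x'} .$$
They identify $\Theta$ with the convex set of positive arrays of total mass one that satisfy the balance condition
$$\sum_{y,x}\eta_y(x,i)=\sum_{y,x}\eta_y(i,x)=:P_i .\tag{1}$$
A tangent vector is written as an array $\xi=\delta\eta$. The observed process is
$$Q_\eta(y_1,\dots,y_n):=u^TW_{y_n}\cdots W_{y_1}P ,$$
and $\eta,\eta'$ are *equivalent* when $Q_\eta=Q_{\eta'}$.

A point is *non-singular* when the rows $u^TW_{y_n}\cdots W_{y_1}$ and the columns $W_{y_n}\cdots W_{y_1}P$, with $n\ge0$, both span $\mathbb R^d$. These are the points satisfying (E1) and (E2) of [2]. They form an open dense set $\Theta^\circ$. Their processes form a manifold $\mathcal B$ of dimension $(m-1)d^2$, whose elements we call *sources*. The map $\pi:\eta\mapsto Q_\eta$ is a submersion, and the kernel of its differential is the indistinguishable subspace
$$V_\eta=\{\xi:\ \delta W_y=[W_y,A]\text{ for all }y,\text{ for some }A\text{ with }u^TA=0\}.$$
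These facts are recalled in Lemma 1.

The Fisher metric of the exponential family [2, 14] is
$$g(\xi,\xi'):=\sum_{y,x,x'}\eta_y(x,x')\,\mathrm d\log W_y(x|x')(\xi)\;\mathrm d\log W_y(x|x')(\xi').$$
The *horizontal subspace* $H_\eta$ is the $g$-orthogonal complement of $V_\eta$. For $i\ne j$, define the one-form
$$\alpha_{ij}:=\frac1{P_i}\sum_{y,x}\eta_y(x,i)\,\mathrm d\log\eta_y(x,j)-\frac1{P_j}\sum_{y,x}\eta_y(j,x)\,\mathrm d\log\eta_y(i,x).\tag{2}$$

For a two-sided sequence $(Y_t)$, let the probability vectors $a_t$ and $b_t$ be the limits of the normalized products $W_{Y_t}\cdots W_{Y_{t-n}}P$ and $W_{Y_{t+1}}^T\cdots W^T_{Y_{t+n}}u$. The Baum–Welch update for an infinitely long sample from $Q$ is
$$B(\eta,Q)_y(x,x'):=\mathbb E_Q\left[1\{Y_1=y\}\,\frac{b_1(x)W_y(x|x')a_0(x')}{b_1^TW_ya_0}\right].\tag{3}$$

**Theorem 1.** *For $\eta\in\Theta^\circ$ and a tangent vector $\xi$, the following three conditions are equivalent.*

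- **(A1)** $\xi\in H_\eta$.
- **(A2)** $\alpha_{ij}(\xi)=0$ *for all* $i\neq j$.
- **(A3)** $\xi$ *is a linear combination of the steps* $B(\eta,Q)-\eta$, $Q\in\mathcal B$.

### 2.2 Local holonomy

Let $\widehat H_\eta$ be the span at $\eta$ of the horizontal vector fields and their iterated Lie brackets. We say that $H$ is *bracket generating* at $\eta$ when $\widehat H_\eta$ is the whole tangent space. For $d=m=2$, put
$$\mathcal R_1:=\{\eta_y(1,2)=\eta_y(2,1)\text{ for }y=0,1\},\qquad \mathcal R_2:=\{\eta_y(1,1)=\eta_y(2,2)\text{ for }y=0,1\}.$$
The first set is fixed by time reversal. The second is fixed by time reversal combined with the exchange of the hidden states.

**Theorem 2.** *If $(d,m)\ne(2,2)$, then $H$ is bracket generating at every non-singular point. If $(d,m)=(2,2)$ and $\eta\in\Theta^\circ$, the codimension of $\widehat H_\eta$ is $1$ on $\mathcal R_1$, $2$ on $\mathcal R_2$, and $0$ elsewhere.*

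**Corollary 1.**

1. *For any $d,m\geq2$, let $\Phi$ be continuous on a connected open set $\mathcal U\subset\Theta$. If $\Phi(B(\eta,Q))=\Phi(\eta)$ whenever $Q\in\mathcal B$ and both points lie in $\mathcal U$, then $\Phi$ is constant.*
2. *If $(d,m)\neq(2,2)$, every submanifold of $\Theta^\circ$ whose tangent spaces contain $H$ is open. In particular, no parametrization of an open set of sources is orthogonal to the equivalence classes.*
3. *If $(d,m)=(2,2)$, the submanifolds with tangent spaces equal to $H$ are exactly the open pieces of $\mathcal R_2\cap\Theta^\circ$.*

### 2.3 Global holonomy

We say that sources $Q_1,\dots,Q_N$ *carry* $\eta_0$ to $\eta_N$ when, for each $r$, the iterates of $B(\cdot,Q_r)$ started at $\eta_{r-1}$ converge to a point $\eta_r$ with $Q_{\eta_r}=Q_r$.

**Theorem 3.** *Let $(d,m)\ne(2,2)$. For $\eta,\eta'\in\Theta^\circ$, the following three conditions are equivalent.*

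- **(B1)** $\eta$ *and* $\eta'$ *are equivalent.*
- **(B2)** *A piecewise smooth horizontal path leads from* $\eta$ *to* $\eta'$ *and projects to a closed loop of sources.*
- **(B3)** *A finite sequence of sources ending with* $Q_\eta$ *carries* $\eta$ *to* $\eta'$.

*When they hold, consecutive sources can be taken arbitrarily close. For any connected open $\mathcal U\subset\Theta^\circ$ containing $\eta$ and $\eta'$, the path and all iterates can be kept in $\mathcal U$, and the sources in $\pi(\mathcal U)$.*

In particular, arbitrarily small changes of the source suffice to reach any point of the connected component of the equivalence class.

Next, let $\Theta_k$ be the manifold of $k$-tuples of mutually equivalent non-singular points. By Lemma 1, it has coordinates $(\vec W^1,T_2,\dots,T_k)$, where $W_y^a=T_a^{-1}W^1_yT_a$ and $u^TT_a=u^T$.

**Theorem 4.** *For all $d,m\ge2$ and $k\ge1$, there is a proper algebraic subset $\mathcal N\subset\Theta_k$ with the following property. If $(\eta^a)_a$ and $(\eta'^a)_a$ lie in the same connected component of $\Theta_k\setminus\mathcal N$, then a single sequence of sources carries $\eta^a$ to $\eta'^a$ for every $a$.*

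Thus closed cycles move a generic $k$-tuple through an open set of dimension $kd(d-1)$. Since $k$ is arbitrary, no finite-dimensional group accounts for these motions.

### 2.4 Outline of remaining parts

Section 3 proves Theorem 1 and analyzes the limit of the Baum–Welch iteration. Section 4 reduces Theorem 2 to slowly switching matrices, and Section 5 computes the brackets there. Section 6 proves Theorems 3 and 4 and Corollary 1. A regularity lemma is proved in Appendix A.

## 3 Hidden Markov model and horizontal subspace

### 3.1 Equivalence classes

The first lemma is the non-singular case of the results of [1, 2]. We include its short proof.

**Lemma 1.** *Two points of $\Theta^\circ$ are equivalent if and only if $W'_y=T^{-1}W_yT$ for all $y$, for some $T$ with $u^TT=u^T$. This $T$ is unique. The set $\mathcal B$ is an analytic manifold, and $\pi$ is a submersion whose kernel $V_\eta$ has dimension $d(d-1)$.*

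*Proof.* Choose an invertible matrix $O$ whose rows are of the form $u^TW_{y_n}\cdots W_{y_1}$, the first being $u^T$. Choose an invertible matrix $C$ whose columns are of the form $W_{y_n}\cdots W_{y_1}P$. The entries of $OC$ and $OW_yC$ are word probabilities.

For an equivalent point, form $O'$ and $C'$ from the same words. Then $O'C'=OC$ and $O'W_y'C'=OW_yC$, so $T=O^{-1}O'$ has the required properties. Conversely, any such $T$ preserves word probabilities and satisfies $OT=O'$, so it is unique.

If a tangent vector annihilates all word probabilities, put $A=O^{-1}\delta O$. Then $u^TA=0$, $\delta C=-AC$ and $\delta W_y=[W_y,A]$. Conversely, these variations preserve word probabilities and determine $A$ through $\delta O=OA$.

Since $T$ depends analytically on the pair, the equivalence relation is a closed submanifold of $\Theta^\circ\times\Theta^\circ$ that projects submersively onto $\Theta^\circ$. Hence the quotient is a manifold and $\pi$ is a submersion. ∎

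**Lemma 2.** *If $(d,m)\ne(2,2)$, then $\Theta^\circ$ is connected.*

*Proof.* If the rows fail to span, their common kernel is a subspace $K\subset u^\perp$ of some dimension $1\le r\le d-1$, invariant under every $W_y$. For fixed $K$, invariance imposes $mr(d-r)-r$ independent linear conditions on normalized tuples $\vec W$. The subspaces $K$ form a family of dimension $r(d-1-r)$. So these tuples have codimension at least $(m-1)r(d-r)\ge2$.

The transposition $\eta_y\mapsto\eta_y^T$ exchanges the row and column conditions. Therefore the singular set is a closed semialgebraic set of codimension at least two, and it cannot disconnect $\Theta$. ∎

### 3.2 Equations of the horizontal subspace

For a tangent vector $\xi$, define
$$G_y(x,x'):=\frac{\xi_y(x,x')}{W_y(x|x')},\qquad M:=\sum_y[W_y^T,G_y].\tag{4}$$

**Lemma 3.** *We have $M_{ii}=0$ and $M_{ij}=P_j\alpha_{ij}(\xi)$ for $i\ne j$. At a non-singular point, the forms $\alpha_{ij}$ are linearly independent and their common kernel is $H_\eta$.*

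*Proof.* Expanding (4) gives the formula for $M_{ij}$ and shows that $M_{ii}=0$ is the linearization of (1). Since $\sum_{y,x}\eta_y(x,x')\,\mathrm d\log W_y(x|x')=0$ for each $x'$, we have
$$g(\xi,\xi')=\sum_{y,x,x'}\xi_y(x,x')\,\mathrm d\log W_y(x|x')(\xi').\tag{5}$$
For $\xi'$ given by $\delta W_y=[W_y,A]$, this equals $\sum_y\langle G_y,[W_y,A]\rangle=\langle M,A\rangle$, with the entrywise inner product. The off-diagonal entries of $A$ are free coordinates on $V_\eta$, which proves the claim. ∎

**Remark 1.** For the Euclidean gradient flow of a conjugation-invariant function of unconstrained matrices, the equation $M=0$ holds with $G_y=\dot W_y$. Its symmetric part then says that $\sum_y[W_y^T,W_y]$ is conserved. This is the mechanism of [8, 9]. The Fisher metric gives the same equation with a different $G_y$, and Corollary 1 shows that no conserved quantity on $\Theta$ results.

### 3.3 Baum–Welch iteration

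Let $L(\eta,Q):=\mathbb E_Q\log(u^TW_{Y_1}a_0)$ be the log-likelihood rate.

**Lemma 4.** *The maps $B$ and $L$ are analytic on $\Theta\times\mathcal B$, and $B(\eta,Q)-\eta$ is the $g$-gradient of $L(\cdot,Q)$. The vector $a_0$ is analytic in $\eta$, uniformly in the past sequence, and its derivatives are continuous functions of that sequence.*

Lemma 4 is proved in Appendix A. Let $\Gamma_\eta$ denote the inverse of $\mathrm d\pi|_{H_\eta}$.

**Lemma 5.** *At non-singular points every step $B(\eta,Q)-\eta$ is horizontal, and these steps span $H_\eta$.*

*Further, fix $\eta^\circ\in\Theta^\circ$, and write $e:=Q-\pi(\eta)$ in a chart of $\mathcal B$. For $(\eta,Q)$ near $(\eta^\circ,Q_{\eta^\circ})$, the iterates of $B(\cdot,Q)$ stay within $O(|e|)$ of $\eta$. They converge uniformly to a continuous limit $B^\infty(\eta,Q)\in\pi^{-1}(Q)$, and*
$$B^\infty(\eta,Q)=\eta+\Gamma_\eta e+O(|e|^2).\tag{6}$$

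*Proof.* *Step 1:* Divide (3) entrywise by $W_y$ and call the result $G_y$. Since $a_1\propto W_{Y_1}a_0$ and $b_0\propto W_{Y_1}^Tb_1$, we have
$$\sum_yW_y^TG_y=\mathbb E_Q\frac{b_0a_0^T}{b_0^Ta_0},\qquad \sum_yG_yW_y^T=\mathbb E_Q\frac{b_1a_1^T}{b_1^Ta_1}.$$
These agree by stationarity. The same holds for $\eta=B(\eta,Q_\eta)$. By Lemma 3, the step is horizontal.

*Step 2:* Let $J$ be the Hessian of $-L(\cdot,Q_\eta)$ at $\eta$. The difference $L(\eta,Q_\eta)-L(\eta',Q_\eta)$ is the expected divergence between the two predictions of $Y_1$ from the past. Hence
$$J(\xi,\xi)=\mathbb E_{Q_\eta}\sum_y\frac{\big(\partial_\xi(u^TW_ya_0)\big)^2}{u^TW_ya_0}.$$
The same difference is the divergence rate of the observed processes. It is at most the divergence rate $\sum\eta\log(W/W')$ of the joint hidden and observed processes, whose Hessian is $g$. Thus $0\le J\le g$. Also $J$ vanishes on $V_\eta$, because $L$ depends on its first argument only through the observed process.

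Suppose that $J(\xi,\xi)=0$. By continuity and full support, $\partial_\xi(u^TW_ya_0)=0$ for every $y$ and every past. Multiplying successive predictions and summing over the first $n$ symbols gives
$$\partial_\xi\Big(u^TW_{y_r}\cdots W_{y_1}\big(\textstyle\sum_yW_y\big)^na_0\Big)=0.$$
The vector $(\sum_yW_y)^na_0$ converges to $P$ together with its derivatives, by the spectral gap. So $\xi$ annihilates all word probabilities, that is, $\xi\in V_\eta$. Therefore $g^{-1}J$ preserves $H_\eta$ and has eigenvalues in $(0,1]$ there.

*Step 3:* The step vanishes when $e=0$, and its derivative in $\eta$ is then $-g^{-1}J$. Hence
$$B(\eta,Q)-\eta=g^{-1}J\,\Gamma_\eta e+O(|e|^2).$$
In particular, the steps span $H_\eta$.

Measure $e$ by the $g$-length of $\Gamma_{\eta^\circ}e$. By Step 2, in a small neighborhood one iteration moves $\eta$ by $O(|e|)$ and multiplies $|e|$ by at most a constant $\theta<1$. Starting in a smaller neighborhood, the iterates therefore remain within $O(|e|)$ of $\eta$ and converge uniformly to a point of $\pi^{-1}(Q)$.

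Each step is horizontal at a point within $O(|e|)$ of $\eta$, and the steps have total length $O(|e|)$. So the $V_\eta$-component of their sum is $O(|e|^2)$. Its image under $\mathrm d\pi$ is $e+O(|e|^2)$. This proves (6). ∎

Lemmas 3 and 5 prove Theorem 1.

**Remark 2.** The linearization of the EM algorithm goes back to [15], and its relation to the gradient for the complete-data metric to [16]. The non-degeneracy of $J$ is studied for general hidden Markov models in [17]. Lemma 5 adapts these ideas to a manifold of fixed points.

## 4 Reduction to slowly switching matrices

It is convenient to drop the normalization. Let $\mathcal K\cong\Theta\times\mathbb R_{>0}$ be the cone of positive arrays satisfying (1), and put $W_y(x|x')=\eta_y(x,x')/P_{x'}$. The forms (2) are scale invariant and annihilate the radial field $\delta\eta=\eta$. So the codimension of $\widehat H$ is unchanged if we work with $\ker\alpha$ on $\mathcal K$.

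Let $\mathcal F$ be the family of all analytic vector fields on $\mathcal K$ annihilated by every $\alpha_{ij}$. By Cramer's rule, $\mathcal F$ spans $\ker\alpha$ wherever the $\alpha_{ij}$ are independent. The *orbit* of a point is the set reached from it by finite compositions of flows of $\mathcal F$, in both time directions. We use the following theorem.

**Orbit theorem** (Nagano [18], Sussmann [19]). *An orbit of a family of analytic vector fields is a connected immersed analytic submanifold. Its tangent space at each point is spanned by the fields and their iterated brackets.*

Thus the codimension in Theorem 2 may be computed at any non-singular point of the orbit, even if the path to that point meets singular points.

The family $\mathcal F$ contains the *loop fields*
$$\Lambda_y:=\sum_x\frac{\eta_y(x,x)}{P_x}\frac{\partial}{\partial\eta_y(x,x)}.$$
Indeed, $\Lambda_y$ preserves (1), and in (4) it has $G_y=I$ and $G_{y'}=0$ for $y'\ne y$. Define
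$$\psi_{ij}:=\log\frac{\eta_1(i,i)\,\eta_0(j,j)}{\eta_0(i,i)\,\eta_1(j,j)}\qquad(i\ne j).$$

**Lemma 6.** *Let $\eta\in\Theta^\circ$, and assume $\eta\notin\mathcal R_2$ if $(d,m)=(2,2)$. Then all $\psi_{ij}$ are non-zero on an open dense subset of the orbit $\mathcal O$ of $\eta$.*

*Proof.* By analyticity, it suffices to show that no $\psi_{ij}$ vanishes identically on $\mathcal O$. Suppose that one does.

*Step 1:* Since $\Lambda_1\psi_{ij}=1/P_i-1/P_j$, we have $P_i=P_j$ on $\mathcal O$. Applying $\Lambda_y$ to this identity gives
$$\eta_y(i,i)=\eta_y(j,j)\quad\text{on }\mathcal O,\text{ for every }y.\tag{7}$$
For $(d,m)=(2,2)$ this is already a contradiction.

*Step 2:* Let $E$ be the diagonal matrix with entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Differentiate (7) at a non-singular point of $\mathcal O$. We obtain $\langle E,G_y\rangle=0$ for every tuple $G$ with $\sum_{y'}[W_{y'}^T,G_{y'}]=0$. By linear duality, there are matrices $A_y$ such that
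$$[W_{y'},A_y]=\delta_{yy'}E\qquad\text{for all }y,y'.\tag{8}$$

*Step 3:* The map $(\zeta,T,t)\mapsto(t\,T^{-1}W_y(\zeta)T)_y$ from $\mathcal O\times GL_d\times\mathbb R_{>0}$ to all $m$-tuples of matrices is a submersion at $(\eta,I,1)$. To see this, note that $H_\eta+V_\eta$ is the tangent space of $\Theta$, and that every positive tuple is smoothly normalized by a scalar and a diagonal conjugation, by the Perron–Frobenius theorem. So we may assume that the point in Step 2 satisfies any given non-empty Zariski-open condition that is invariant under scaling and conjugation.

*Step 4:* If $m\ge3$, we require that only scalar matrices commute with both $W_1$ and $W_2$. Then (8) makes $A_0$ scalar, and so $E=0$, a contradiction.

If $m=2$ and $d\ge3$, we require that $W_0$ and $W_1$ have simple spectra, that $[W_0,W_1]$ be invertible, and that the matrices
$$[W_0,W_1^r]\quad(1\le r<d),\qquad [W_1,W_0^r]\quad(2\le r<d)$$
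be linearly independent. By (8), $A_0$ is a polynomial in $W_1$ and $A_1$ is a polynomial in $W_0$. The equality $[W_0,A_0]=E=[W_1,A_1]$ then forces $E$ to be a multiple of $[W_0,W_1]$. This is impossible, because $E$ has rank $2<d$.

It remains to check that these conditions are non-empty. They are given by the non-vanishing of real polynomials, so one complex example suffices. Take the pair $D=\operatorname{diag}(\omega,\dots,\omega^d)$ and the cyclic shift $C$, where $\omega$ is a primitive $d$-th root of unity. The monomials $D^rC^s$, $0\le r,s<d$, form a basis of all matrices. For $1\le r<d$, the commutators $[D,C^r]$ and $[C,D^r]$ are non-zero multiples of $DC^r$ and $D^rC$. All the conditions follow. ∎

We now introduce coordinates $(S,n)$ depending on a parameter $\varepsilon>0$:
$$\eta_y(i,i)=S_y(i),\qquad \eta_y(i,j)=\varepsilon\,n_y(i,j)\quad(i\ne j).\tag{9}$$
Here $S$ is positive, and $n$ is positive and balanced. Put
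$$p_i:=\sum_yS_y(i),\qquad w_y(i):=\frac{S_y(i)}{p_i},\qquad c_i:=\sum_{y,\,x\neq i}n_y(x,i),$$
so that $P_i=p_i+\varepsilon c_i$. We call $S$ *separated* when the probability vectors $w(1),\dots,w(d)$ are distinct.

Near a separated $S$, the point (9) is non-singular for small $\varepsilon$. Indeed, some linear combination of the $W_y$ tends to a diagonal matrix with distinct entries, and the Vandermonde determinant applies.

**Lemma 7.** *Let $\zeta\in\mathcal K$ have off-diagonal part $n$, and suppose that all $\psi_{ij}(\zeta)\ne0$. For every $\varepsilon>0$, its orbit contains a point (9) with coordinates $(S^\varepsilon,n)$, where $S^\varepsilon$ converges to a positive separated array as $\varepsilon\to0$.*

*Proof.* Follow the field $\sum_y\Lambda_y$. It fixes the off-diagonal entries and the vectors $w(i)$, which are distinct by assumption. The loop mass $s_i=\sum_y\eta_y(i,i)$ satisfies $\dot s_i=s_i/(s_i+c_i)$. Hence the flow exists for all $t\geq0$, and $s_i/t\to1$. Stop at $t=1/\varepsilon$ and multiply by $\varepsilon$, using the radial field. ∎

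## 5 Brackets at slowly switching matrices

In the coordinates (9), the forms (2) become
$$\begin{aligned}\alpha^\varepsilon_{ij}={}&\sum_y\Big(\frac{S_y(i)}{P_i}-\frac{S_y(j)}{P_j}\Big)\mathrm d\log n_y(i,j)\\&+\frac\varepsilon{P_i}\sum_y\Big(n_y(j,i)\,\mathrm d\log S_y(j)+\sum_{x\ne i,j}n_y(x,i)\,\mathrm d\log n_y(x,j)\Big)\\&-\frac\varepsilon{P_j}\sum_y\Big(n_y(j,i)\,\mathrm d\log S_y(i)+\sum_{x\ne i,j}n_y(j,x)\,\mathrm d\log n_y(i,x)\Big).\end{aligned}\tag{10}$$
They extend analytically to $\varepsilon=0$, where
$$\alpha^0_{ij}=\sum_y\big(w_y(i)-w_y(j)\big)\,\mathrm d\log n_y(i,j).\tag{11}$$

### 5.1 Three or more observed states

Let $m\ge3$ and let $S$ be separated. Fix $i\ne j$. For $h\in\mathbb R^m$ with $\sum_yn_y(i,j)h_y=0$, let $\xi_h$ change only the entries $n_y(i,j)$, by $\delta\log n_y(i,j)=h_y$. This variation preserves the balance condition.

Among the forms (11), only $\alpha^0_{ij}$ can be non-zero on $\xi_h$, and its value is $(w(i)-w(j))\cdot h$. The vector $w(i)-w(j)$ is non-zero and has sum zero, so it is not proportional to $n(i,j)$. Hence the forms $\alpha^0_{ij}$ are independent.

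Since $m\ge3$, we can choose $h\ne0$ with $\xi_h\in\ker\alpha^0$. This $h$ is not constant, because it is orthogonal to a positive vector. So some variation $\xi'$ of $S(i)$ alone has $\delta w(i)\cdot h\ne0$. We have $\xi'\in\ker\alpha^0$ and
$$\mathrm d\alpha^0_{kl}(\xi',\xi_h)=\delta_{ki}\delta_{lj}\;\delta w(i)\cdot h .$$
Thus $\mathrm d\alpha^0$ maps $\bigwedge^2\ker\alpha^0$ onto $\mathbb R^{d(d-1)}$. This property persists for nearby $(S,n,\varepsilon)$.

For horizontal fields, $\alpha([\xi,\xi'])=-\mathrm d\alpha(\xi,\xi')$. So $H$ is bracket generating at the points of Lemma 7 for small $\varepsilon$. With Lemma 6 and the orbit theorem, this proves Theorem 2 for $m\ge3$.

### 5.2 Two observed states

For $m=2$, the limit (11) is integrable, and we need the next order in $\varepsilon$. Put
$$w_i:=w_1(i),\quad \lambda_{ij}:=n_0(i,j)+n_1(i,j),\quad \rho_{ij}:=\log\frac{n_1(i,j)}{n_0(i,j)},\quad q_{ij}:=\frac{e^{\rho_{ij}}}{1+e^{\rho_{ij}}}.$$
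We use the coordinates $(z,\rho)$ with $z=(p,w,\lambda)$, where $\lambda$ ranges over positive balanced off-diagonal arrays. Then
$$\mathrm d\log n_y(i,j)=\mathrm d\log\lambda_{ij}+(y-q_{ij})\,\mathrm d\rho_{ij},\qquad \alpha^0_{ij}=(w_i-w_j)\,\mathrm d\rho_{ij}.$$
Substitute this into (10) and use $p_i/P_i=1-\varepsilon c_i/P_i$. Near a separated point, the equations $\alpha^\varepsilon=0$ become
$$\mathrm d\rho_{ij}=-\varepsilon\big(\beta^0_{ij}+q_{ji}\beta^1_{ij}\big)+O(\varepsilon^2),\qquad \beta^s_{ij}:=\frac{\gamma^s_{ij}}{w_i-w_j}.\tag{12}$$
The right-hand side is a combination of the differentials $\mathrm dz$. With $S_0(i)=p_i(1-w_i)$, the forms $\gamma^s_{ij}$ are
$$\begin{aligned}\gamma^0_{ij}={}&\Big(\frac{c_j}{p_j}-\frac{c_i}{p_i}\Big)\mathrm d\log\lambda_{ij}+\lambda_{ji}\Big(\frac{\mathrm d\log S_0(j)}{p_i}-\frac{\mathrm d\log S_0(i)}{p_j}\Big)\\&+\sum_{x\ne i,j}\Big(\frac{\lambda_{xi}}{p_i}\mathrm d\log\lambda_{xj}-\frac{\lambda_{jx}}{p_j}\mathrm d\log\lambda_{ix}\Big),\\ \gamma^1_{ij}={}&\lambda_{ji}\Big(\frac{\mathrm dw_j}{p_iw_j(1-w_j)}-\frac{\mathrm dw_i}{p_jw_i(1-w_i)}\Big).\end{aligned}$$
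They are rational in $z$ and do not involve $\rho$.

**Lemma 8.** *Suppose that constants $\mu_{ij},\nu_{ij}$ satisfy*
$$\sum_{i\ne j}\big(\mu_{ij}\,\mathrm d\beta^0_{ij}+\nu_{ij}\,\mathrm d\beta^1_{ij}\big)=0$$
*on a non-empty open set. If $d\ge3$, all of them vanish. If $d=2$, then $\mu_{12}+\mu_{21}=\nu_{12}+\nu_{21}=0$.*

*Proof.* The identity is rational, so it holds whenever the $w_i$ are distinct. Fix $i\neq j$. Multiply by $(w_i-w_j)^2$ and let $w_i-w_j\to0$, keeping all other differences non-zero. Only the double poles survive, and we find that the form
$$\omega:=\mu_{ij}\gamma^0_{ij}-\mu_{ji}\gamma^0_{ji}+\nu_{ij}\gamma^1_{ij}-\nu_{ji}\gamma^1_{ji}$$
satisfies $\mathrm d(w_i-w_j)\wedge\omega=0$ on $\{w_i=w_j\}$. So $\omega$ vanishes on every vector tangent to this hypersurface.

Evaluating $\omega$ on the balanced variation $\delta\lambda_{ij}=\delta\lambda_{ji}=1$ gives
$$\Big(\frac{c_j}{p_j}-\frac{c_i}{p_i}\Big)\Big(\frac{\mu_{ij}}{\lambda_{ij}}+\frac{\mu_{ji}}{\lambda_{ji}}\Big)=0.$$
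Evaluating it on $\delta w_i=\delta w_j=1$ gives
$$\Big(\frac1{p_i}-\frac1{p_j}\Big)\Big(\frac{\nu_{ij}\lambda_{ji}+\nu_{ji}\lambda_{ij}}{w_i(1-w_i)}-\frac{\mu_{ij}\lambda_{ji}+\mu_{ji}\lambda_{ij}}{1-w_i}\Big)=0.$$
Since $p$ is arbitrary, we obtain
$$\mu_{ij}\lambda_{ji}+\mu_{ji}\lambda_{ij}=\nu_{ij}\lambda_{ji}+\nu_{ji}\lambda_{ij}=0$$
for every positive balanced $\lambda$. If $d\ge3$, adding mass along a directed triangle changes $\lambda_{ij}$ and fixes $\lambda_{ji}$, so the constants vanish. If $d=2$, balance means $\lambda_{12}=\lambda_{21}$. ∎

Write $\partial_{ij}:=\partial/\partial\rho_{ij}$, and for a polynomial $f$ put
$$Z_f:=\sum_{i\ne j}f(q_{ji})\,\partial_{ij}.$$
Let $\mathcal Z$ be the span of all $\partial_{ij}$ and $q_{ji}\partial_{ij}$ if $d\ge3$, and the span of $Z_1$ and $Z_q$ if $d=2$. In both cases $Z_1,Z_q\in\mathcal Z$.

**Lemma 9.** *Let $(z_*,\rho_*)$ be separated. Near $(z_*,\rho_*,0)$ there are analytic coordinates $(\tilde z,\rho,\varepsilon)$, with $\tilde z=z+O(\varepsilon)$, that have the following properties.*

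1. *For fixed $\varepsilon>0$, the functions $\tilde z$ are local coordinates for the source and the total mass.*
2. *Let $U_r$ be the horizontal lift of $\partial/\partial\tilde z_r$. For every $Z\in\mathcal Z$, some linear combination of iterated brackets of the $U_r$ has only $\partial_{ij}$-components and equals $\varepsilon\big(Z+O(\varepsilon+|\tilde z-z_*|)\big)$, with an analytic remainder.*

*Proof.* *Step 1:* The indistinguishable variation $\delta W_y=[W_y,A]$ has $\delta P=-AP$. Hence
$$\delta\eta_y=[W_y,A]\operatorname{diag}(P)-W_y\operatorname{diag}(AP).$$
Replace $A$ by $\varepsilon A$. In the coordinates (9), the resulting fields are analytic at $\varepsilon=0$, with
$$\delta S=O(\varepsilon),\qquad \delta n_y(i,j)=\big(w_y(i)-w_y(j)\big)A_{ij}p_j+O(\varepsilon).$$
At $\varepsilon=0$, they span exactly the fields $\partial_{ij}$. They form an involutive distribution, since they come from a group action.

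By the Frobenius theorem, we may define $\tilde z$ as the value of $z$ at the point where the local leaf meets $\{\rho=\rho_*\}$. Then $\tilde z=z+O(\varepsilon)$, and Lemma 1 gives the first property.

*Step 2:* Equation (12) keeps its form when $z$ is replaced by $\tilde z$. Therefore
$$[U_r,U_s]=-\varepsilon\sum_{i\ne j}\big(\mathrm d\beta^0_{ij}+q_{ji}\,\mathrm d\beta^1_{ij}\big)\Big(\frac{\partial}{\partial\tilde z_r},\frac{\partial}{\partial\tilde z_s}\Big)\,\partial_{ij}+O(\varepsilon^2).$$
Up to $O(\varepsilon^2)$, a further bracket with $U_t$ differentiates the coefficients with respect to $\tilde z_t$.

Consider the span in $\mathbb R^{2d(d-1)}$ of all Taylor coefficients at $z_*$ of the vector-valued form $(\mathrm d\beta^0_{ij},\mathrm d\beta^1_{ij})_{i\neq j}$. By analyticity, its annihilator consists of the relations $(\mu,\nu)$ of Lemma 8. For $d\ge3$, the span is therefore the whole space. For $d=2$, it contains $(1,1;0,0)$ and $(0,0;1,1)$. This is the second property. ∎

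For $d\ge3$, the space $\mathcal Z$ contains every $\partial_{ij}$. So $H$ is bracket generating at the points of Lemma 7 for small $\varepsilon$. With Lemma 6 and the orbit theorem, this proves Theorem 2 for $m=2$ and $d\ge3$.

### 5.3 Two hidden and two observed states

Let $d=m=2$, and write $h_y(x,x')=\mathrm d\log\eta_y(x,x')$. Then
$$\alpha_{12}=\sum_y\Big[\Big(\frac{\eta_y(1,1)}{P_1}-\frac{\eta_y(2,2)}{P_2}\Big)h_y(1,2)+\eta_y(2,1)\Big(\frac{h_y(2,2)}{P_1}-\frac{h_y(1,1)}{P_2}\Big)\Big],$$
and $\alpha_{21}$ is obtained by exchanging the states. These two forms are independent at non-singular points. The set $\mathcal R_1\cap\mathcal R_2$ is singular, because each $u^TW_y$ is proportional to $u^T$ there.

On $\mathcal R_2$ we have $P_1=P_2$. Both forms are then combinations of the two differentials $\mathrm d(\eta_y(1,1)-\eta_y(2,2))$. So $H$ equals the tangent space of $\mathcal R_2$, and $\widehat H$ has codimension $2$.

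The set $\mathcal R_1$ is the zero set of
$$\tau:=\eta_0(1,2)-\eta_0(2,1)=\eta_1(2,1)-\eta_1(1,2).$$
On it, $\alpha_{12}+\alpha_{21}$ is a multiple of $\mathrm d\tau$, and the multiple is non-zero by independence. So $H$ is tangent to $\mathcal R_1$, and the codimension of $\widehat H$ is at least $1$.

Now let $\eta\notin\mathcal R_2$. Lemmas 6, 7 and 9 apply, and $Z_1\neq0$ shows that the codimension is at most $1$. If also $\eta\notin\mathcal R_1$, we can choose the point $\zeta$ of Lemma 7 with $\tau(\zeta)\ne0$. Then $q_{12}\ne q_{21}$, so $Z_1$ and $Z_q$ are independent, and the codimension is $0$. This completes the proof of Theorem 2. ∎

## 6 Holonomy of the Baum–Welch algorithm

### 6.1 Exact steering

On $\Theta_k$, let $H_k$ be the distribution of the tuples $(\Gamma_{\eta^a}e)_{a=1}^k$, where $e$ is a tangent vector of $\mathcal B$. Thus $H_1=H$. We use the following standard result [20, Chapters 5 and 8].

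**Chow–Rashevskii theorem.** *Let a distribution be bracket generating on a connected manifold, and let $\zeta,\zeta'$ be two points. There are sections $F_1,\dots,F_r$ and $t^\circ\in\mathbb R^r$ such that the composition of flows*
$$\Psi(t):=e^{t_rF_r}\circ\cdots\circ e^{t_1F_1}(\zeta)$$
*is defined near $t^\circ$, satisfies $\Psi(t^\circ)=\zeta'$, and has a surjective differential at $t^\circ$.*

The last property is obtained by first choosing a composition of full rank and then appending a fixed composition that leads from its end point to $\zeta'$.

**Lemma 10.** *Suppose that $H_k$ is bracket generating on a connected open set $\mathcal U\subset\Theta_k$. For any $\zeta,\zeta'\in\mathcal U$, a single sequence of sources carries every component of $\zeta$ to the corresponding component of $\zeta'$. The iterates can be kept in $\mathcal U$ and the sources in its projection, and consecutive sources can be taken arbitrarily close.*

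*Proof.* *Step 1:* Apply the Chow–Rashevskii theorem in $\mathcal U$. For $t$ in a compact neighborhood of $t^\circ$, let $\sigma_t:[0,r]\to\mathcal U$ be the path from $\zeta$ that follows $t_jF_j$ during $[j-1,j]$. Take the sources
$$Q_l:=\pi(\sigma_t(l/N)),\qquad 1\le l\le rN.$$
Starting from $\zeta_0=\zeta$, define $\zeta_l=B^\infty(\zeta_{l-1},Q_l)$ componentwise.

By (6), this is the Euler scheme for the equation $\dot\eta=\Gamma_\eta\dot Q$, up to an error $O(N^{-2})$ per step. The components of $\sigma_t$ solve this equation. Hence the errors $\Delta_l=|\zeta_l-\sigma_t(l/N)|$ satisfy
$$\Delta_{l+1}\le(1+C/N)\Delta_l+C/N^2,$$
uniformly in $t$. For large $N$, induction shows that the scheme is defined and that $\Delta_l=O(1/N)$. By Lemma 5, all intermediate iterates are also within $O(1/N)$ of the path. The end point $\Psi_N(t):=\zeta_{rN}$ is continuous in $t$, and $\Psi_N\to\Psi$ uniformly.

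*Step 2:* On a small closed coordinate ball around $\zeta'$, the submersion $\Psi$ has a continuous right inverse $s$. For large $N$, the map
$$v\mapsto v+\zeta'-\Psi_N(s(v))$$
sends this ball into itself. By Brouwer's theorem it has a fixed point $v$, and then $\Psi_N(s(v))=\zeta'$. ∎

*Proof of Theorem 3.* Each of (B2) and (B3) implies (B1) by definition. Assume (B1). By Theorem 2, the Chow–Rashevskii theorem and Lemma 10 apply in any connected open $\mathcal U\subset\Theta^\circ$ containing both points. By Lemma 2, $\Theta^\circ$ itself is such a set. The resulting path and sequence end at the source $Q_{\eta'}=Q_\eta$, which gives (B2) and (B3). ∎

*Proof of Corollary 1.* By Theorem 2, Lemma 10 and continuity, $\Phi$ is locally constant outside a proper algebraic set. The complement of that set in a ball is dense and has finitely many components. So $\Phi$ takes finitely many values on the ball and is constant there. This proves the first statement. The other two follow from Theorem 2 and Section 5.3, because brackets of fields tangent to a submanifold are tangent to it. ∎

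**Remark 3.** Theorem 3 has an approximate version for finite data. By the forgetting estimate of Appendix A and the ergodic theorem, the update computed from a sample of $Q$ converges almost surely to $B(\cdot,Q)$, uniformly on compact subsets of $\Theta$. The convergence in Lemma 5 is also uniform. Hence finitely many iterations on sufficiently long samples from $Q_1,\dots,Q_N$ end arbitrarily close to $\eta'$, with probability arbitrarily close to one.

### 6.2 Several learners

*Proof of Theorem 4.* *Step 1:* In the coordinates $(\vec W^1,T_2,\dots,T_k)$, the manifold $\Theta_k$ is open in an affine space, and $H_k$ is defined by linear equations with rational coefficients. Suppose that $H_k$ is bracket generating at one point. Choose a rational frame of $H_k$ that is regular there. Some determinant formed from this frame and its brackets is then a non-zero rational function. So $H_k$ is bracket generating outside a proper algebraic set, and Lemma 10 gives the theorem. It remains to find one such point.

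*Step 2:* Let $m=2$, and work on the leaf $\tilde z=z_*$ of Lemma 9. The Lie algebra generated by the $U_r$ contains fields tangent to this leaf that restrict to $\varepsilon(Z_1+O(\varepsilon))$ and $\varepsilon(Z_q+O(\varepsilon))$. We have
$$[Z_1,Z_f]=Z_{q(1-q)f'} .$$
This operation raises the degree of a non-constant polynomial by exactly one. Taking brackets and dividing by powers of $\varepsilon$, we obtain $Z_f+O(\varepsilon)$ for every polynomial $f$.

Choose $\rho^1,\dots,\rho^k$ near $\rho_*$ so that the $kd(d-1)$ numbers $q^a_{ij}$ are all distinct. By polynomial interpolation, finitely many of the vectors
$$\big(Z_f(\rho^1),\dots,Z_f(\rho^k)\big)$$
span $\mathbb R^{kd(d-1)}$. They still span after a perturbation of size $O(\varepsilon)$.

The $k$ points $(z_*,\rho^a)$ are equivalent, and each $U_r$, acting on all of them at once, is a section of $H_k$ on the cone. So $H_k$ is bracket generating at this tuple for small $\varepsilon>0$.

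*Step 3:* For $m\ge3$, embed the binary model by
$$(W_0,W_1)\mapsto\Big(W_0,\frac{W_1}{m-1},\dots,\frac{W_1}{m-1}\Big).$$
This map preserves non-singularity and the forms (2). By Lemma 1, it sends each equivalence class onto a whole equivalence class.

Horizontal fields on the embedded manifold of tuples extend locally to sections of $H_k$. By Step 2, their brackets span, at one point, all directions that fix the source. Together with $H_k$, these directions span the tangent space of $\Theta_k$. ∎

## 7 Conclusion

Section 3 identified the Fisher-orthogonal complement of the indistinguishable subspace with the span of the Baum–Welch steps. Sections 4 and 5 determined the span of its brackets at every non-singular point. Section 6 turned this into a statement about the algorithm: for $(d,m)\neq(2,2)$, closed cycles of sources generate the whole equivalence relation on non-singular matrices. The hidden representation that a learner holds therefore depends on the history of the source, even though no single step has an indistinguishable component.

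Three problems remain open. First, Theorem 4 concerns tuples in general position. For $(d,m)\ne(2,2)$, we do not know whether bracket generation fails only when two learners differ by a relabeling. Second, our argument needs strictly positive matrices, so it does not cover the model in which the observation is a function of the hidden state. Third, we have no effective bound on the length of the cycle in Theorem 3.

## Appendix A. Proof of Lemma 4

We use the complexification method of Han and Marcus [21].

*Step 1:* Fix a positive $\vec W^\circ$. By Birkhoff's theorem [22], a strictly positive matrix maps the simplex into a set of finite diameter and strictly contracts Hilbert's projective metric. So there is $N$ such that every $N$-fold composition of the maps
$$v\mapsto W^\circ_yv/(u^TW_y^\circ v)$$
has derivative of norm at most $1/4$ on the simplex.

Take a small $\delta>0$, and then complex $\vec W$ sufficiently close to $\vec W^\circ$. The corresponding $N$-fold compositions are $1/2$-Lipschitz on the $\delta$-neighborhood of the simplex in its complex affine hull, and they map this neighborhood into itself. The same holds for the transposed matrices.

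Hence the $n$-step approximations of $a_0$ and $b_1$ are holomorphic in $\vec W$. Consecutive approximations differ by at most $C\theta^n$ with $\theta<1$, uniformly in the sequence. The denominators in (3) and the arguments of the logarithm in $L$ remain close to a compact subset of $(0,\infty)$. This proves the assertion about $a_0$.

*Step 2:* Write $Q=Q_{\eta'}$, and replace $a_0,b_1$ by their $n$-step approximations in $B$ and $L$. The resulting functions are holomorphic in $(\eta,\eta')$. For any $\kappa>0$ and complex $\eta'$ sufficiently close to a given real point,
$$\sum_{y_1,\dots,y_r}|Q_{\eta'}(y_1,\dots,y_r)|\le C(1+\kappa)^r .$$
The consistency relations between word probabilities remain valid for complex $\eta'$. So consecutive approximations of $B$ and $L$ differ by at most $C\theta^n(1+\kappa)^{2n+3}$. This is summable for small $\kappa$, and the limits are holomorphic. Since $\pi$ is an analytic submersion, they are analytic in $(\eta,Q)$.

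*Step 3:* The function $\frac1n\mathbb E_Q\log Q_\eta(Y_1,\dots,Y_n)$ is a Cesàro mean of the approximations of $L$. It therefore converges to $L$ together with its derivatives. Differentiating the sum over hidden paths shows that its differential is
$$\frac1n\sum_{t=1}^n\mathbb E_Q\,\mathbb E_\eta\big[\mathrm d\log W_{Y_t}(X_t|X_{t-1})\,\big|\,Y_1,\dots,Y_n\big]+O(1/n).$$
By Step 1, this converges to $\sum B(\eta,Q)\,\mathrm d\log W$. Since $\sum\eta\,\mathrm d\log W=0$, formula (5) gives $\mathrm dL=g\big(B(\eta,Q)-\eta,\cdot\big)$. ∎

## References

1. H. Ito, S. Amari, K. Kobayashi, Identifiability of hidden Markov information sources and their minimum degrees of freedom, *IEEE Trans. Inform. Theory* 38 (1992).
2. M. Hayashi, Local equivalence problem in hidden Markov model, arXiv:1803.11332.
3. L. E. Baum, T. Petrie, G. Soules, N. Weiss, A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains, *Ann. Math. Statist.* 41 (1970).
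4. S. Amari, *Differential-Geometrical Methods in Statistics*, Springer, 1985.
5. D. R. Cox, N. Reid, Parameter orthogonality and approximate conditional inference, *J. Roy. Statist. Soc. B* 49 (1987).
6. A. D. Bindoff, A flat connection: the pooling factor and the geometry of centring in hierarchical MCMC, arXiv:2606.19655.
7. G. V. Dalla Riva, Random dot product graphs as dynamical systems: limitations and opportunities, arXiv:2603.05703.
8. S. Arora, N. Cohen, E. Hazan, On the optimization of deep networks: implicit acceleration by overparameterization, ICML 2018.
9. S. S. Du, W. Hu, J. D. Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, NeurIPS 2018.
10. S. Marcotte, R. Gribonval, G. Peyré, Abide by the law and follow the flow: conservation laws for gradient flows, NeurIPS 2023.
11. S. Marcotte, R. Gribonval, G. Peyré, Keep the momentum: conservation laws beyond Euclidean gradient flows, ICML 2024.
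12. J. Haegeman, M. Mariën, T. J. Osborne, F. Verstraete, Geometry of matrix product states: metric, parallel transport, and curvature, *J. Math. Phys.* 55 (2014).
13. M. Guţă, J. Kiukas, Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics, *J. Math. Phys.* 58 (2017).
14. H. Nagaoka, The exponential family of Markov chains and its information geometry, Proc. 28th Symposium on Information Theory and Its Applications, 2005.
15. A. P. Dempster, N. M. Laird, D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *J. Roy. Statist. Soc. B* 39 (1977).
16. D. M. Titterington, Recursive parameter estimation using incomplete data, *J. Roy. Statist. Soc. B* 46 (1984).
17. R. Douc, Non singularity of the asymptotic Fisher information matrix in hidden Markov models, preprint, 2005.
18. T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, *J. Math. Soc. Japan* 18 (1966).
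19. H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, *Trans. Amer. Math. Soc.* 180 (1973).
20. A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
21. G. Han, B. Marcus, Analyticity of entropy rate of hidden Markov chains, *IEEE Trans. Inform. Theory* 52 (2006).
22. G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957).
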